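\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\up}{\overline{\mathbb{P}}}
\newcommand{\lp}{\underline{\mathbb{P}}}
\newcommand{\uX}{\overline{\mathbb{X}}}
\newcommand{\lX}{\underline{\mathbb{X}}}
\newcommand{\ndet}{\mathbf{ndet}}
\newcommand{\Unif}{\mathbf{Unif}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Shift}{\mathsf{Shift}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Sol}{\mathsf{Sol}}
\newcommand{\Tab}{\mathcal{T}}

\begin{document}
\title{The Complexity of Approximating Bounded Reachability in Affine Probabilistic Programs with Real-Valued Nondeterminism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating Reachability under Real-Valued Nondeterminism}
\institute{}
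\maketitle

\begin{abstract}
Martingale-based methods bound reachability probabilities of programs whose schedulers may choose real numbers. We determine the cost of such bounds for affine programs with exact real arithmetic and a bounded number of steps. For loop-free programs, approximating the maximal reachability probability within a constant is NEXP-complete if all randomness comes from probabilistic branching. It is complete for the promise class AMEXP if uniform sampling is allowed. With a step bound written in binary, both classes rise by one exponential. Hardness needs only a constant number of variables and choices from $[0,1]$. We also construct loop-free programs of size $\poly(m)$ and reachability probability at most $2^{-m}$ for which every polynomial nonnegative repulsing supermartingale proving a bound below $1$ has degree at least $2^{2^m}-1$. Finally, we show that interactive proofs with real messages and an ordered additive verifier capture exactly nondeterministic exponential time over the ordered additive reals.
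\end{abstract}

\section{Introduction}

Termination, assertion failure and many other properties of a probabilistic program come down to a \emph{reachability probability}. In the presence of loops this number cannot be computed~\cite{KK}, so verification tools look for certified bounds. The usual certificates are sub- and supermartingales, found by filling in a template~\cite{CS,CNZ}. Takisaka, Oyabu, Urabe and Hasuo~\cite{TOUH} gave a common account of four such notions. Their programs have real variables, continuous sampling, and assignments $x:=\ndet\,D$ by which a scheduler picks a real number. For two of the notions they proved completeness in this model: an optimal certificate always exists.

Completeness leaves open how large a certificate must be, and whether a different method could do better. Both questions arise even without loops, where undecidability plays no role. If the scheduler and the coins have finitely many options, a loop-free program is a game against nature, and approximating its value is PSPACE-complete~\cite{Pap,Shamir}. A program that runs for $T$ steps makes only $T$ tests on the reals it is given. One may therefore expect real choices to add little.

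They add a great deal. An example in~\cite[Fig.~3]{TOUH} uses one real choice, followed by repeated doubling, to hide an unbounded counter. We use one real choice as an exponentially long read-only table. The program queries this table in polynomial time by questioning the scheduler, and coin flips expose false answers. Fig.~\ref{fig:shift} shows the simplest procedure of this kind. Table~\ref{tab:main} lists the resulting complexities.

\begin{figure}[t]
\begin{verbatim}
  x := p*x;
  while e > 0 do
    if e is odd then  y := 2*y;  e := e-1
    else  z := ndet;  r := random {0,...,R-1};
          x := x + r*z;  y := z + r*y;  e := e/2
    fi
  od;
  if x != y then reject fi
\end{verbatim}
\caption{A program that checks $y=p\,2^{-e}x$ in $O(\log e)$ iterations. The integers $p,e,r$ are kept in binary, so the products are computed by doubling and adding.}\label{fig:shift}
\end{figure}

\begin{table}[t]
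\centering
\caption{Approximating the maximal probability that an affine program reaches its target within $T$ steps. Each problem is complete for the class shown. The first row is standard; the others are Thm.~\ref{thm:main}.}\label{tab:main}
\begin{tabular}{l|l||c|c}
choices & randomness & loop-free, or $T$ in unary & $T$ in binary\\\hline\hline
finite & branching & PSPACE & EXPSPACE\\\hline
real & branching & NEXP & 2NEXP\\\hline
real & branching and $\Unif[0,1]$ & AMEXP & AM2EXP
\end{tabular}
\end{table}

The results of the paper are the following.
\begin{itemize}
\item We prove the last two rows of Table~\ref{tab:main}. Hardness holds for every constant gap and with a constant number of variables. The same classes describe the best bound obtainable from upper $\gamma$-scaled submartingales. It follows unconditionally that no proof system has polynomial-size proofs of approximate bounds for all loop-free affine programs.
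\item We give explicit programs on which each of the four notions of~\cite{TOUH}, in the variant that covers all schedulers, needs doubly exponential degree and exponential circuit size to prove anything nontrivial. No choice of invariant helps.
\item We characterize interactive proofs over the ordered additive reals: $\mathrm{IP}_+=\mathrm{NEXP}_+$. Ivanov and de Rougemont~\cite{IdR} characterized the case of Boolean messages and showed that real messages are stronger. To our knowledge the exact power of real messages was not known.
\end{itemize}
All results concern exact real arithmetic, as in~\cite{TOUH}. The lower bounds carry over to polynomial programs. The upper bounds are for affine programs only.

We fix the model in \S\ref{sec:prelim}. In \S\ref{sec:shift}--\ref{sec:sol} we build three checking procedures, each on top of the previous one, and obtain hardness. The upper bounds are in \S\ref{sec:upper}, certificates in \S\ref{sec:cert}, and interactive proofs in \S\ref{sec:ip}. Related work and conclusions follow in \S\ref{sec:rel}--\ref{sec:concl}. Two geometric lemmas are proved in the appendix.

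\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the supremum norm and $\chi_C$ for the indicator function of $C$. A string $u\in\{0,1\}^j$ is identified with the integer $\sum_i u_i2^{i-1}$.

\subsection{Affine Probabilistic Control Flow Graphs (pCFGs)}

We use the affine fragment of the model of~\cite{TOUH}.

\begin{definition}[affine pCFG]
An \emph{affine pCFG} $\Gamma$ has a finite set $L$ of locations, real variables $x_1,\dots,x_d$, and an initial configuration $c_0\in L\times\mathbb{Q}^d$. Each location carries one of the following instructions.
\begin{itemize}
\item A deterministic branching, whose guards are Boolean combinations of linear inequalities.
\item A probabilistic or a nondeterministic branching.
\item An assignment of an affine expression to some $x_j$.
\item An assignment $x_j:=\Unif[0,1]$, or $x_j:=\ndet\,D$ for a nonempty interval $D$.
\end{itemize}
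All constants are rational. We call $\Gamma$ \emph{discrete} if it does not use $\Unif$. A \emph{target} $C\subseteq L\times\R^d$ is given by a Boolean combination of linear inequalities at each location.
\end{definition}

The programs we construct \emph{halt} by entering one of two locations $\acc$ and $\rej$, where they increment a dummy variable forever. A program with no other cycle is \emph{loop-free}. A program that halts within $T$ steps on every run becomes loop-free if we make $T$ copies of its locations.

A \emph{scheduler} resolves nondeterminism by a possibly randomized, universally measurable function of the history. The supremum and infimum over schedulers of the probability of reaching $C$ from $c$ are $\up_C(c)$ and $\lp_C(c)$. The supremum for reaching $C$ within $T$ steps is $\up^{\le T}_C(c)$.

Let $\uX f(c)$ be the expected value of $f$ one step after $c$, with a supremum at nondeterministic instructions. Define $\lX$ likewise with an infimum. Let $\Phi f$ be $1$ on $C$ and $\uX f$ elsewhere. Finite-horizon dynamic programming~\cite[Ch.~8]{BS} gives
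\[
\up^{\le T}_C=\Phi^T\chi_C .
\]

\begin{definition}[\textsc{GapReach}]
An instance consists of an affine pCFG, a target $C$, a bound $T\ge1$ and rationals $\alpha<\beta$. It is positive if $\up^{\le T}_C(c_0)\ge\beta$ and negative if $\up^{\le T}_C(c_0)\le\alpha$. For loop-free programs we take $T=|L|$.
\end{definition}

\subsection{Exponential-Time Classes}

All classes in Table~\ref{tab:main} are classes of promise problems, and reductions are polynomial-time many-one. For a polynomial-time nondeterministic Turing machine $M$, put
\[
p_M(w,t)=\Pr_{\rho\in\{0,1\}^{2^t}}[\,M\text{ accepts }(w,\rho)\,].
\]
A problem is in AMEXP, the exponential-time version of AM~\cite{BaM}, if there are $M$ and a polynomial $t(n)\ge n$ such that $p_M(w,t(|w|))$ is at least $2/3$ on positive instances and at most $1/3$ on negative ones. It is in NEXP if moreover $M$ depends on $\rho$ only through its length. Taking $t(n)=2^{\poly(n)}$ gives AM2EXP and 2NEXP. A majority vote reduces the error $1/3$ to any positive constant.

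\subsection{Martingale-Based Certificates}\label{sec:notions}

An \emph{invariant} is a measurable set $I$ of configurations that contains $c_0$ and is closed under successors. The certificates of~\cite{TOUH} are measurable functions $\eta$ on $I$ of the following kinds.
\begin{itemize}
\item An upper \emph{nonnegative repulsing supermartingale} (U-NNRepSupM) has values in $[0,\infty]$, with $\eta\ge1$ on $C$ and $\eta\ge\uX\eta$ outside $C$. It proves $\up_C\le\eta$.
\item An \emph{$\varepsilon$-repulsing supermartingale} ($\varepsilon$-RepSupM) is real-valued, with $\eta\ge0$ on $C$ and $\eta\ge\uX\eta+\varepsilon$ outside $C$, where $\varepsilon>0$. It is used when $\eta(c_0)<0$.
\item A lower \emph{$\gamma$-scaled submartingale} (L-$\gamma$-SclSubM), for $0<\gamma<1$, satisfies $\eta\le1$ everywhere and $\eta\le\gamma\lX\eta$ outside $C$. It proves $\lp_C\ge\eta$. The upper variant (U-$\gamma$-SclSubM) uses $\uX$ and proves $\up_C\ge\eta$.
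\item An upper \emph{additive ranking supermartingale} (U-ARnkSupM) has values in $[0,\infty]$, with $\eta\ge1+\uX\eta$ outside $C$. It bounds the expected time to reach $C$ under every scheduler.
\end{itemize}

\subsection{Checkers}

Affine programs simulate Turing machines with constant slowdown. A stack is a variable $s\in[0,1)$. Pushing a bit $b$ is the assignment $s:=(s+2b+1)/4$, the top bit is read by comparisons, and popping is the inverse assignment. Two stacks form a tape.

We may thus compute freely with integers written in binary on the tape. We may also multiply a real variable by such an integer, by doubling and adding. If $R$ is a power of two, coin flips yield a uniform $r\in\{0,\dots,R-1\}$. The scheduler can supply an integer of prescribed length bit by bit, each bit being a choice from $[0,1]$ compared with $1/2$.

\begin{definition}[checker]
A \emph{checker with error $\delta$}, for a claim about the tape and the variables, is a discrete affine subprogram. On every run it either jumps to $\rej$ or returns with the caller's data unchanged, and it has two properties.
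\begin{itemize}
\item (Completeness) If the claim is true, some scheduler, called \emph{honest}, makes it return on every run.
\item (Soundness) If the claim is false, it returns with probability at most $\delta$ under every scheduler.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:comp}
Running a checker with error $\delta$ a total of $k$ times gives error $\delta^k$. If a program calls only checkers with error at most $\delta$, then under every scheduler the probability that some call with a false claim returns is at most $\delta$.
\end{lemma}
\begin{proof}
Soundness holds conditionally on each history, which gives the first statement. If some false call returns, then the first false call returns. Conditioning on the history at the start of that call gives the second statement. \qed
\end{proof}

It therefore suffices to construct checkers with error $1/2$. Each checker below uses a constant number of real variables, and its time bound holds on every run.

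\section{Checking Exponentially Long Shifts ($\Shift$)}\label{sec:shift}

The first checker compares two reals whose ratio is doubly exponentially small. Short formulas for such relations go back to Fischer and Rabin~\cite{FR}. To get a constant error we merge two half-length claims at random, as in Pietrzak's protocol for repeated squaring~\cite{Pie}.

A \emph{short number} is a number $\kappa=p\,2^{-e}$, given by $p\in\Z$ and $e\in\mathbb{N}$ in binary.

\begin{proposition}\label{prop:shift}
For reals $x,y$ and a short number $\kappa$, the claim $y=\kappa x$ has a checker $\Shift(x,y,\kappa)$ with error $1/2$. Its time is polynomial in the description length of $\kappa$.
\end{proposition}
\begin{proof}
Let $\ell\ge1$ be the bit length of $e$, and let $R$ be the least power of two with $R\ge2\ell$. Run Fig.~\ref{fig:shift} on copies of the arguments. After the first line, the claim says that the \emph{defect} $y-2^{-e}x$ is zero.

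An odd step doubles the defect. For an even step put $s=2^{-e/2}$. The defects before and after it are
\[
s(z-sx)+(y-sz)\qquad\text{and}\qquad(z-sx)+r(y-sz).
\]
If the first is zero, the choice $z=sx$ makes both brackets zero, so the defect stays zero. If the first is nonzero, the brackets are not both zero, and at most one $r$ makes the second defect zero. There are at most $\ell$ even steps, and the last line tests the defect. The error is thus at most $\ell/R\le1/2$. \qed
\end{proof}

\section{Storing a Table in One Real Variable ($\Open$)}\label{sec:open}

We next let one variable stand for a table with $2^m$ entries. The table is written in a large base, and a query repeatedly replaces it by a random combination of its two halves. This is the pattern of the DARK commitment scheme~\cite{BFS}, with a real variable in place of a group element.

A dishonest scheduler may use fractional entries, a difficulty known from that scheme~\cite{BHRRS}. We allow them, with controlled denominators, and take the base so large that the table is still unique. This keeps the number of variables constant.

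Fix $m\ge1$. Let $R$ be the least power of two with $R\ge4m$, and put
\[
\Delta=R!,\qquad H=(2R^2\Delta)^m,\qquad q=\lceil\log_2(2H+2)\rceil .
\]
Then $q=\poly(m)$, and the numbers $\theta_j=2^{-q2^{j-1}}$ for $1\le j\le m$ are short, with descriptions of length $\poly(m)$.

\begin{definition}[tables, codes, queries]
For $0\le j\le m$, let $\Tab_j$ be the set of functions $B\colon\{0,1\}^j\to\Delta^{-j}\Z$ whose values have absolute value at most $(2R)^jR^m$. A \emph{query} $\omega$ is a list of $m$ pairs $(\omega_i(0),\omega_i(1))$ of short numbers. For $B\colon\{0,1\}^j\to\mathbb{Q}$ define
\[
\enc(B)=\sum_{u<2^j}B(u)\,2^{-qu},\qquad
\langle B,\omega\rangle=\sum_{u\in\{0,1\}^j}B(u)\prod_{i\le j}\omega_i(u_i).
\]
We call $\enc(B)$ the \emph{code} of $B$.
\end{definition}

Both maps are linear in $B$. If $B_0,B_1$ are the restrictions of $B$ to $u_j=0$ and $u_j=1$, then
\begin{equation}\label{eq:split}
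\begin{aligned}
\enc(B)&=\enc(B_0)+\theta_j\,\enc(B_1),\\
\langle B,\omega\rangle&=\omega_j(0)\langle B_0,\omega\rangle+\omega_j(1)\langle B_1,\omega\rangle.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:unique}
On $\Tab_m$, the map $\enc$ is strictly increasing for the lexicographic order of $(B(0),B(1),\dots)$. In particular it is injective.
\end{lemma}
\begin{proof}
For distinct $B,B'\in\Tab_m$, the table $\Delta^m(B-B')$ has integer entries of absolute value at most $2H$. Its first nonzero entry, at position $u$, contributes at least $2^{-qu}$ in absolute value to its code. All later entries together contribute at most $2H\,2^{-qu}/(2^q-1)<2^{-qu}$. \qed
\end{proof}

Honest schedulers will only use Boolean tables, which belong to $\Tab_m$. For the next checker we therefore require completeness only for them. Lem.~\ref{lem:comp} uses soundness alone and is unaffected.

\begin{proposition}\label{prop:open}
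For reals $x,\lambda,v$ and a query $\omega$, consider the claim
\[
x=\enc(B)\ \text{ and }\ v=\lambda\langle B,\omega\rangle\quad\text{for some }B\in\Tab_m .
\]
It has a checker $\Open(x,\omega,\lambda,v)$ that is sound with error $1/2$ and complete when $B$ is Boolean. Its time is polynomial in $m$ and the description length of $\omega$.
\end{proposition}
\begin{proof}
The checker works on copies of $x$ and $v$. For $j=m,\dots,1$ it does the following.
\begin{enumerate}
\item The scheduler chooses reals $x_0,x_1,v_0,v_1,v'$.
\item Three calls of $\Shift$, each with error $1/4$, check
\[
x-x_0=\theta_jx_1,\qquad v'=\omega_j(0)v_0,\qquad v-v'=\omega_j(1)v_1 .
\]
\item The checker draws $r\in\{0,\dots,R-1\}$ and sets $(x,v):=(x_0+rx_1,\,v_0+rv_1)$.
\end{enumerate}
Finally the scheduler supplies an integer $c\in[0,R^m]$. The checker returns if $x=c$ and $v=c\lambda$, and rejects otherwise.

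(Completeness) The honest scheduler keeps a table $B$ with $x=\enc(B)$ and $v=\lambda\langle B,\omega\rangle$. It answers according to~\eqref{eq:split} and then replaces $B$ by $B_0+rB_1$. The entries remain nonnegative integers, and their maximum grows by a factor of at most $R$ per round. The last table is the required integer $c$.

(Soundness) Call $(x,v)$ \emph{$j$-valid} if $x=\enc(B)$ and $v=\lambda\langle B,\omega\rangle$ for some $B\in\Tab_j$. Suppose that the three equations of round $j$ hold. Suppose also that two values $r\ne r'$ lead to $(j-1)$-valid pairs, with tables $E$ and $E'$. Put
\[
B_0=\frac{rE'-r'E}{r-r'},\qquad B_1=\frac{E-E'}{r-r'} .
\]
By linearity, $x_b=\enc(B_b)$ and $v_b=\lambda\langle B_b,\omega\rangle$ for $b=0,1$. Since $r-r'$ divides $\Delta$ and $r,r'<R$, the table with halves $B_0,B_1$ lies in $\Tab_j$. By~\eqref{eq:split}, the pair $(x,v)$ was $j$-valid.

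Hence, while the equations hold, an invalid pair becomes valid with probability at most $1/R$ per round. A false claim means that the first pair is not $m$-valid, and passing the last test means that the last pair is $0$-valid. By Lem.~\ref{lem:comp} the error is at most $m/R+1/4\le1/2$. \qed
\end{proof}

By Lem.~\ref{lem:unique}, all true claims about the same $x$ refer to the same table. A scheduler that has chosen $x$ is therefore bound to one table for all later queries.

\section{Checking Exponentially Long Computations ($\Sol$)}\label{sec:sol}

We now run the verifier of Babai, Fortnow and Lund~\cite{BFL} on the stored table. It needs no multilinearity test here, because $\Open$ evaluates the multilinear extension directly.

We use the succinct Cook--Levin theorem (cf.~\cite[\S4]{BFL}), with the tableau variables numbered so that the bits of $\rho$ come first. Let $M$ be a polynomial-time nondeterministic machine. From $w$ and $t\ge\max(|w|,1)$ one can compute, in time $\poly(t)$, numbers $m\ge t$ and $s$ and a Boolean formula $\varphi$ with the following property. Call $A\colon\{0,1\}^m\to\{0,1\}$ a \emph{solution} if
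\[
\varphi\bigl(z,u^1,u^2,u^3,A(u^1),A(u^2),A(u^3)\bigr)=0
\]
for all $z\in\{0,1\}^s$ and $u^1,u^2,u^3\in\{0,1\}^m$. Then, for each $\rho\in\{0,1\}^{2^t}$, the machine $M$ accepts $(w,\rho)$ if and only if some solution begins with $\rho$. The formula says that three values falsify a clause of the tableau, and $z$ lists the gate values of a circuit recognizing this.

\begin{proposition}\label{prop:sol}
The claim that $x$ is the code of a solution has a checker $\Sol(w,t,x)$ with error $1/2$ and time $\poly(t)$.
\end{proposition}
\begin{proof}
Write $\varphi$ with $\wedge$ and $\neg$. Let $\hat\varphi$ be the polynomial obtained by reading these as multiplication and $a\mapsto1-a$. For $B\in\Tab_m$ and $y\in\Z^m$, let $\tilde B(y)=\langle B,\omega^y\rangle$, where $\omega^y_j=(1-y_j,y_j)$. This is the multilinear polynomial extending $B$. Put
\[
P_B(z,u^1,u^2,u^3)=\hat\varphi\bigl(z,u^1,u^2,u^3,\tilde B(u^1),\tilde B(u^2),\tilde B(u^3)\bigr)^2+\bigl(\tilde B(u^1)^2-\tilde B(u^1)\bigr)^2 .
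\]
It has $\ell=s+3m$ variables and degree at most $D=2|\varphi|+4$ in each. Its sum over $\{0,1\}^\ell$ is a sum of squares of rationals. This sum is zero exactly when $B$ is Boolean and is a solution.

The checker runs the sum-check protocol~\cite{LFKN}. Let $R'$ be the least power of two with $R'\ge4\ell D$, and let $h_0=0$. In round $i=1,\dots,\ell$ the scheduler supplies an integer polynomial $g_i$ of degree at most $D$. The checker tests $g_i(0)+g_i(1)=h_{i-1}$, draws $r_i\in\{0,\dots,R'-1\}$ and sets $h_i=g_i(r_i)$.

Write $(r_1,\dots,r_\ell)=(z,y^1,y^2,y^3)$. The scheduler now supplies integers $a_1,a_2,a_3$. The checker tests
\[
h_\ell=\hat\varphi(z,y^1,y^2,y^3,a_1,a_2,a_3)^2+(a_1^2-a_1)^2
\]
and calls $\Open(x,\omega^{y^k},1,a_k)$ with error $1/4$ for $k=1,2,3$.

(Completeness) If $x$ codes a solution $A$, the scheduler sends $a_k=\tilde A(y^k)$ and
\[
g_i(X)=\sum_{b\in\{0,1\}^{\ell-i}}P_A(r_1,\dots,r_{i-1},X,b).
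\]
The sum of the absolute values of the coefficients of a polynomial is subadditive and submultiplicative. It is at most $3^m$ for $\tilde A$, hence $2^{\poly(t)}$ for $P_A$ and the $g_i$. Likewise $|a_k|\le2^{\poly(t)}$. So a fixed polynomial length suffices for all supplied integers.

(Soundness) If $x$ codes no table in $\Tab_m$, all three calls of $\Open$ are false. Otherwise $x=\enc(B)$ for a unique $B\in\Tab_m$, which is not a solution. Let $h_i^*$ be the sum of $P_B(r_1,\dots,r_i,b)$ over Boolean $b$. Then $h_0^*\ne h_0$.

If $h_{i-1}^*\ne h_{i-1}$ and round $i$ passes its test, then $g_i$ differs from the corresponding partial sum of $P_B$. So $h_i=h_i^*$ has probability at most $D/R'$. If $h_\ell\ne h^*_\ell$ and the last test passes, then $a_k\ne\tilde B(y^k)$ for some $k$, and that call is false. The error is at most $\ell D/R'+1/4\le1/2$. \qed
\end{proof}

One uniform sample contains exponentially many random bits. A single further query ties them to the beginning of the stored solution.

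\begin{theorem}[simulation]\label{thm:sim}
There is a constant $d_0$ such that every polynomial-time nondeterministic machine $M$ has an affine pCFG $\Gamma_M$ with the following properties. It has at most $d_0$ variables, and its only nondeterministic instruction is $\ndet\,[0,1]$. Started with $w$ and $t\ge\max(|w|,1)$ on its tape, $t$ in binary, it halts within $\poly(t)$ steps on every run, and
\[
p_M(w,t)\;\le\;\up_{\acc}(c_0)\;\le\;p_M(w,t)+2^{-t}.
\]
If $M$ depends on $\rho$ only through its length, $\Gamma_M$ can be taken discrete.
\end{theorem}
\begin{proof}
Let $N=2^t$. Let $\omega_j=(1,2^{-2^{j-1}})$ for $j\le t$ and $\omega_j=(1,0)$ for $t<j\le m$. Then
\[
\tfrac12\langle A,\omega\rangle=\sum_{u<N}A(u)\,2^{-u-1}.
\]
The program samples $\xi:=\Unif[0,1]$ and lets the scheduler choose $x,v,g$. It calls
\[
\Sol(w,t,x),\qquad\Open(x,\omega,\tfrac12,v),\qquad\Shift(1,g,2^{-N}),
\]
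each with error $2^{-t}$. It accepts if $v\le\xi<v+g$ and rejects otherwise.

Almost surely $\xi<1$. Let $\rho$ be its first $N$ binary digits, which are uniformly distributed. If $M$ accepts $(w,\rho)$, the scheduler codes a solution that begins with $\rho$ and plays honestly, and the program accepts. This scheduler depends on $\xi$ only through $\rho$, so it is measurable.

Conversely, suppose that the three claims are true and the last test passes. Then $x$ codes a solution that begins with $\rho$, so $M$ accepts $(w,\rho)$. Lem.~\ref{lem:comp} now gives the upper bound. If $M$ depends only on the length of $\rho$, the program just lets the scheduler choose $x$ and calls $\Sol$.

Calls are nested at most three deep, and all discrete data fit on one tape. So the number of variables is bounded independently of $M$.

It remains to restrict the choices. An honest message of $\Open$ is a sum of at most $2^m$ terms. Each is an entry of size at most $R^m$ times at most $m+1$ factors of absolute value at most $2^{\poly(t)}$. An honest message of $\Shift$ is at most the current $|x|$ in absolute value, and $|x|$ grows by a factor of $2^{\poly(t)}$ during a call. Hence all honest choices have absolute value at most $2^{\poly(t)}$.

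Each choice can therefore be made in $[0,1]$, mapped onto $[-1,1]$ and doubled $\poly(t)$ times. This only removes options from dishonest schedulers. \qed
\end{proof}

\section{Upper Bounds and Completeness}\label{sec:upper}

Uniform sampling makes the value functions nonlinear. We first replace it by a grid with doubly exponentially many points, and then by an exponentially large random sample from that grid. The second step resembles sparse sampling~\cite{KMN}. Here one sample must be accurate for a continuum of choices at once.

Fix $\Gamma$ and $C$. Clear denominators in all inequalities, interval endpoints and affine assignments, writing the latter as $x_j:=(a\cdot x+a_0)/a'$. Let $K\ge2$ bound the absolute values of the resulting integers.

A \emph{$B$-form} is an affine function on $\R^d$ with integer coefficients of absolute value at most $B$. There are $h(B)=(2B+1)^{d+1}$ of them. A \emph{$B$-cell} is a maximal set on which every $B$-form has constant sign in $\{-,0,+\}$. The usual count for hyperplane arrangements shows that there are at most
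\[
\sum_{i\le d}2^i\binom{h(B)}{i}\le(2h(B)+1)^d
\]
cells. A function $L\times\R^d\to[0,1]$ is \emph{$B$-simple} if at each location it is constant on every $B$-cell.

Put $[G]=\{0,\frac1G,\dots,\frac{G-1}G\}$. For a nonempty finite multiset $S$, define $\Phi_S$ like $\Phi$, but with a uniform draw from $S$ in place of $\Unif[0,1]$. All these operators are nonexpansive for $\|\cdot\|$.

\begin{lemma}\label{lem:simple}
Let $K\le B\le G$ be integers and let $f$ be $B$-simple.
\begin{enumerate}
\item $\Phi_Sf$ is $2BG$-simple for every nonempty finite multiset $S$ of points of $[G]$.
\item $\|\Phi f-\Phi_{[G]}f\|\le h(B)/G$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:upper}
Let $n$ be the size of a \textsc{GapReach} instance apart from $T$. The instance can be decided with error $1/3$ by drawing random bits and then computing nondeterministically, in total time $2^{\poly(n,T)}$. For discrete programs no random bits are needed, and $\up^{\le T}_C(c_0)\ge\beta$ is decided exactly.
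\end{proposition}
\begin{proof}
(Grid) Put $\delta=\min(\beta-\alpha,1)/(5T)$ and $B_0=K$. Let $G_i$ be the least power of two with $G_i\ge h(B_i)/\delta$, and let $B_{i+1}=2B_iG_i$. Then
\[
\log B_{i+1}\le(d+2)\log B_i+O(d+\log(1/\delta)),
\]
so $\log B_T\le2^{\poly(n,T)}$.

Let $W_0=\chi_C$ and $W_{i+1}=\Phi_{[G_i]}W_i$. By Lem.~\ref{lem:simple} and nonexpansiveness, $W_i$ is $B_i$-simple and $\|\Phi^i\chi_C-W_i\|\le i\delta$. The same induction works for every $\delta>0$, so each $\Phi^i\chi_C$ is a uniform limit of simple functions and is Borel.

(Sample) For each $i<T$, let $S_i$ consist of $J$ independent uniform points of $[G_i]$. The function $W_i$ does not depend on these samples. By Hoeffding's inequality, $\Phi_{S_i}W_i$ and $W_{i+1}$ differ by more than $\delta$ at a fixed configuration with probability at most $2e^{-2J\delta^2}$.

Both functions are $B_{i+1}$-simple, so it suffices to consider one point per location and cell. Choose $J\le2^{\poly(n,T)}$ with
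\[
2e^{-2J\delta^2}\cdot T\,|L|\,(2h(B_T)+1)^d\le\tfrac13 .
\]
With probability at least $2/3$ we then have $\|\Phi_{S_i}W_i-W_{i+1}\|\le\delta$ for all $i<T$.

Let $U_0=\chi_C$ and $U_{i+1}=\Phi_{S_i}U_i$. On the above event $\|U_T-W_T\|\le T\delta$, and hence
\[
\bigl|U_T(c_0)-\up^{\le T}_C(c_0)\bigr|\le2T\delta<(\beta-\alpha)/2 .
\]
It remains to test whether $U_T(c_0)\ge(\alpha+\beta)/2$.

(Guess) Each $U_i$ is simple and takes finitely many values, so all suprema in its definition are attained. Thus $U_T(c_0)$ is achieved by a deterministic scheduler in the program that samples from $S_i$ when $i+1$ steps remain. The runs of such a scheduler, cut off on entering $C$, form a tree of depth at most $T$ and branching degree at most $J+|L|$.

Guess this tree, the location of each node, and the truth value of each atomic inequality at each node. Check that the tree follows the instructions and guards, with a child for every outcome of a random step. Check that the leaves labelled as lying in $C$ have total probability at least $(\alpha+\beta)/2$.

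Finally, check that the nodes can be given real valuations that agree with $c_0$, the labels and the assignments. This is a system of linear equations and weak and strict linear inequalities. It has size $2^{\poly(n,T)}$ and is decided by linear programming.

For discrete programs $U_T=\up^{\le T}_C$, and the last step alone, with threshold $\beta$, is exact. \qed
\end{proof}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item For discrete affine pCFGs, \textsc{GapReach} is NEXP-complete if $T$ is in unary, and 2NEXP-complete if $T$ is in binary.
\item For all affine pCFGs, \textsc{GapReach} is AMEXP-complete if $T$ is in unary, and AM2EXP-complete if $T$ is in binary.
\end{enumerate}
Hardness holds for any fixed $0<\alpha<\beta<1$, and for programs that have at most $d_0$ variables, halt within $T$ steps, and use no nondeterminism other than $\ndet\,[0,1]$. For unary $T$ these programs can be taken loop-free.
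\end{theorem}
\begin{proof}
Membership is Prop.~\ref{prop:upper}. For hardness, take $M$ and $t$ as in the definition of the class, with error at most $\min(\alpha/2,1-\beta)$ and with $2^{-t}\le\alpha/2$. Map $w$ to $\Gamma_M$ with $w$ and $t(|w|)$ on its tape, and let $T$ be the time bound of Thm.~\ref{thm:sim}. If $t$ is a polynomial, $T$ can be written in unary and the program can be unrolled. If $t=2^{\poly}$, both $t$ and $T$ have polynomially many bits. \qed
\end{proof}

\begin{corollary}
With $\lceil1/(1-\gamma)\rceil$ in the role of $T$, the same four completeness results hold for the gap problem of the best bound $\eta(c_0)$ given by a U-$\gamma$-SclSubM.
\end{corollary}
\begin{proof}
The best bound is $\sup_\sigma\mathbb{E}_\sigma[\gamma^\tau]$, where $\tau$ is the time at which $C$ is reached~\cite[\S6 and its proofs]{TOUH}. This is the maximal reachability probability of the program that jumps to a fresh sink with probability $1-\gamma$ before each step. Stopping after $O(\log(1/\delta)/(1-\gamma))$ steps changes it by at most $\delta$, which gives membership.

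For hardness take $\gamma=1-\delta/T$ with a small constant $\delta$. Then $\gamma^T\ge1-\delta$, so the values in Thm.~\ref{thm:main} change by at most $\delta$. \qed
\end{proof}

The next consequences need no complexity assumption. A \emph{proof system} is any sound notion of proof that can be checked in polynomial time. Templates with rational Farkas or sum-of-squares multipliers are examples.

\begin{corollary}
\begin{enumerate}
\item No proof system has polynomial-size proofs of $\up_{\acc}(c_0)<1$ for all loop-free discrete affine programs with $\up_{\acc}(c_0)\le1/2$. Likewise, none has polynomial-size proofs of $\up_{\acc}(c_0)>1/2$ for all those with $\up_{\acc}(c_0)=1$.
\item No family of polynomial-size Boolean circuits solves \textsc{GapReach} for loop-free affine programs with uniform sampling.
\end{enumerate}
\end{corollary}
\begin{proof}
For a language in NEXP, Thm.~\ref{thm:sim} yields programs whose value is $1$ or at most $2^{-t}$. The two proof systems would thus give $\mathrm{coNEXP}\subseteq\mathrm{NP}$ and $\mathrm{NEXP}\subseteq\mathrm{NP}$, respectively. The first inclusion implies $\mathrm{NP}=\mathrm{coNP}$ and hence the second. The second contradicts the nondeterministic time hierarchy theorem.

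For item 2, recall that $\mathrm{MAEXP}\not\subseteq\mathrm{P/poly}$~\cite{BFT} and $\mathrm{MAEXP}\subseteq\mathrm{AMEXP}$~\cite{BaM}. \qed
\end{proof}

\section{The Size of Martingale-Based Certificates}\label{sec:cert}

For martingales we can prove explicit bounds that do not depend on how the certificate is checked. The idea is that a certificate must anticipate the answer to a query, so it must oscillate as a function of the code.

A \emph{round} with parameter $m$ is the following loop-free program.
\begin{enumerate}
\item Execute $x:=\ndet\,[0,2]$.
\item Flip a fair coin $b$ and move to a location $l_b$.
\item Run an unrolled copy of $\Open(x,\omega,1,b)$ with error $1/2$, where every $\omega_j$ is $(0,1)$. The claim is that $x$ codes a table whose last entry is $b$.
\item If the call returns, reset all variables to their initial values and move to a unique exit location.
\end{enumerate}
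Let $\Gamma_m$ consist of $3m$ consecutive rounds followed by $\acc$. Let $\Gamma_m^\infty$ repeat one round until it rejects. Both are discrete and have size $\poly(m)$ and a constant number of variables.

\begin{theorem}\label{thm:cert}
In $\Gamma_m$ we have $\up_{\acc}(c_0)\le2^{-m}$ and $\lp_{\rej}(c_0)\ge1-2^{-m}$. In $\Gamma^\infty_m$ the expected time to reach $\rej$ is $\poly(m)$ under every scheduler. Let $\eta$ be any of the following, for any invariant, $\varepsilon$ and $\gamma$:
\begin{enumerate}
\item[(a)] a U-NNRepSupM for $\acc$ in $\Gamma_m$ with $\eta(c_0)<1$;
\item[(b)] an $\varepsilon$-RepSupM for $\acc$ in $\Gamma_m$ with $\eta(c_0)<0$;
\item[(c)] an L-$\gamma$-SclSubM for $\rej$ in $\Gamma_m$ with $\eta(c_0)>0$;
\item[(d)] a U-ARnkSupM for $\rej$ in $\Gamma_m^\infty$ with $\eta(c_0)<\infty$.
\end{enumerate}
Then, for some constant $\nu$ and some location, $\eta-\nu$ changes sign at least $2^{2^m}-1$ times along a line segment.
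\end{theorem}
\begin{proof}
By Lem.~\ref{lem:unique}, at most one of the two possible claims in a round is true. So a round is passed with probability at most $3/4$. This gives the stated probabilities, since $(3/4)^3<1/2$, and an expected number of at most four rounds.

We next find a function $f$ with $f\ge\uX f$ at all non-halting configurations of the invariant, a level $\nu$, and a round with entry configuration $c$ and exit configuration $c'$, such that
\begin{equation}\label{eq:level}
\uX f(c)<\nu\le f(c').
\end{equation}
In cases (a) and (b) let $f=\eta$, with $\nu=1$ and $\nu=0$ respectively. In case (c) let $f=-\max(\eta,0)$ and $\nu=0$. Here $f\ge\uX f$ follows from $\max(\eta,0)\le\lX\max(\eta,0)$. Moreover $f=0$ at $\acc$, because there $\eta\le\gamma^k$ for every $k$.

In these three cases $f(c_0)<\nu$, while $f\ge\nu$ at $\acc$. The first round whose exit has $f\ge\nu$ satisfies~\eqref{eq:level}. In case (d) take $f=\eta$, $c=c'=c_0$ and $\nu=\eta(c_0)$.

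In this round, write $f(l_b,x)$ for the value at $l_b$ after the choice $x$. The other variables are fixed. These configurations are reachable, so they lie in every invariant. By~\eqref{eq:level},
\[
\tfrac12f(l_0,x)+\tfrac12f(l_1,x)<\nu\qquad\text{for all }x\in[0,2].
\]
Let $A$ be a Boolean table with last entry $b$, and let $x=\enc(A)\in[0,2]$. The honest scheduler leads from $(l_b,x)$ to $c'$ on every run. Induction over its finite tree of runs gives $f(l_b,x)\ge f(c')\ge\nu$. Therefore $f(l_{1-b},x)<\nu$.

So $f(l_1,\enc(A))\ge\nu$ if and only if the last entry of $A$ is $1$. By Lem.~\ref{lem:unique}, this entry alternates along the $2^{2^m}$ codes of Boolean tables, taken in increasing order. A small change of $\nu$ makes the alternation strict. In case (c) the alternation is between $\eta\le0$ and $\eta>0$, and a small positive level works. \qed
\end{proof}

\begin{corollary}
Let $\eta$ be as in Thm.~\ref{thm:cert}. If $\eta$ is a polynomial at each location, its degree is at least $2^{2^m}-1$ at some location. If it is computed at each location by a circuit with real constants, binary gates $+,\times,\max$ and unary sign gates, then some circuit has $\Omega(2^{m/2})$ gates.
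\end{corollary}
\begin{proof}
The first statement is immediate. For the second, restrict a circuit with $s$ gates to the segment. After $i$ gates, the segment splits into intervals on which all values computed so far are polynomials of degree at most $2^i$. The next gate splits each interval into at most $2^{i+1}+1$ parts. Hence $\eta-\nu$ has at most $2^{O(s^2)}$ sign changes. \qed
\end{proof}

The circuit bound covers ReLU networks and piecewise polynomial templates.

\section{Interactive Proofs over the Additive Reals ($\mathrm{IP}_+$)}\label{sec:ip}

So far the input has been discrete. The real multiplier $\lambda$ in $\Open$ lets us treat real inputs too.

An \emph{additive machine} is a unit-cost Blum--Shub--Smale machine with addition, subtraction, order tests and finitely many real constants, among them $1$. Time is measured in the number $n$ of input reals. Let $Y\subseteq\bigcup_n\R^n$.

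The set $Y$ is in $\mathrm{NEXP}_+$ if there is an additive machine with time $2^{\poly(n)}$ such that $y\in Y$ exactly when it accepts $(y,z)$ for some real vector $z$.

The set $Y$ is in $\mathrm{IP}_+$ if it has a polynomial-time additive verifier that flips coins, possibly in private, and exchanges real numbers with a prover. For $y\in Y$ some prover must be accepted with probability at least $2/3$. For $y\notin Y$ every prover must be accepted with probability at most $1/3$.

The following lemma turns a real witness into an integer one. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:cone}
Let $P$ be the solution set of a system of weak and strict homogeneous linear inequalities in $(y,z)\in\R^n\times\R^k$, with integer coefficients and total bit size $s\ge n+k$. Let $P'$ be the solution set when all inequalities are made weak, and let $\pi(y,z)=y$. A vector $y\ne0$ lies in $\pi P$ if and only if
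\[
y=\sum_{i=0}^n\lambda_ig_i,\qquad\lambda_0>0,\quad\lambda_1,\dots,\lambda_n\ge0,
\]
for some integer vectors $g_0\in\pi P$ and $g_1,\dots,g_n\in\pi P'$. These vectors can be taken of bit size $\poly(s)$.
\end{lemma}

\begin{theorem}\label{thm:ip}
$\mathrm{IP}_+=\mathrm{NEXP}_+$, and neither inclusion needs additional machine constants. Public coins and perfect completeness suffice.
\end{theorem}
\begin{proof}
($\subseteq$) For each of the exponentially many coin sequences, guess the prover's messages and simulate the verifier. Check that equal message histories receive equal replies, and count the accepting sequences.

($\supseteq$) Treat the machine constants, including $1$, as further coordinates of $y$. Then $y\ne0$. Along a fixed computation path, every register holds an integer linear form in $(y,z)$. The pairs $(y,z)$ that follow the path thus form a set $P$ as in Lem.~\ref{lem:cone}, with $s=2^{\poly(n)}$.

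Call a tuple $(g_0,\dots,g_n)$ of integer vectors \emph{good} if $g_0\in\pi P$ and $g_1,\dots,g_n\in\pi P'$ for some accepting path. By the lemma, $y\in Y$ if and only if $y=\sum_i\lambda_ig_i$ for a good tuple, with $\lambda_0>0$ and all $\lambda_i\ge0$. The entries need at most $E=2^e$ bits, where $e=\poly(n)$.

Write each entry as $g_{ij}=g_{ij}^+-g_{ij}^-$ with $E$-bit natural numbers. Concatenate these blocks, each with its most significant bit first, and pad the result to a string $\rho$ of length $2^t$. For a large enough $t=\poly(n)$, a nondeterministic Turing machine $M$ recognizes good tuples from $(1^n,\rho)$ in polynomial time. It guesses the path and solves linear programs.

The prover sends $x$, numbers $\lambda_0,\dots,\lambda_n$ and numbers $v_{ij}^\pm$. The verifier calls $\Sol(1^n,t,x)$. For each block it also calls $\Open(x,\omega,\lambda_i,v^\pm_{ij})$ with the following query. For $k\le e$ let $\omega_k=(1,2^{-2^{k-1}})$. For $k>e$ let $\omega_k$ be $(1,0)$ or $(0,1)$, according to the address of the block. This call claims
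\[
v_{ij}^\pm=\lambda_i\,2^{1-E}g_{ij}^\pm ,
\]
where $g_{ij}^\pm$ is read from the table coded by $x$. All calls have error $1/4$. The verifier accepts if $\lambda_0>0$, all $\lambda_i\ge0$, and $y_j=\sum_i(v_{ij}^+-v_{ij}^-)$ for each $j$.

An additive machine can do all this. It simulates the tape directly, and the checkers apply only additions, subtractions and comparisons to their real arguments. If $y\in Y$, the honest prover absorbs the factor $2^{1-E}$ into the $\lambda_i$ and is always accepted. If all claims are true and the last tests pass, then $y\in Y$. By Lem.~\ref{lem:comp}, any $y\notin Y$ is accepted with probability at most $1/4$. \qed
\end{proof}

\section{Related Work}\label{sec:rel}

Completeness of martingale-based certificates has been extended well beyond~\cite{TOUH}. There are complete rules for almost-sure termination~\cite{MS} and for $\omega$-regular properties~\cite{AGIR}. Under compactness and regularity assumptions, polynomial reach-avoid certificates suffice~\cite{Xue}. These theorems assert that certificates exist. Thm.~\ref{thm:cert} shows how large they can be forced to be under real choices.

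Chatterjee et al.~\cite{CFNH} consider affine programs with finite nondeterminism, discrete distributions and a linear ranking supermartingale with bounded differences. They show that approximating the expected termination time is PSPACE-hard, and give a 2EXPTIME algorithm. Chistikov, Dimitrova and Majumdar~\cite{CDM} approximate values of loop-free programs with real variables in randomized polynomial time with an SMT oracle. They measure the models of an existential formula, which places all choices after all samples. Our hardness comes from interleaving the two.

Exponential lower bounds for exact questions of linear real arithmetic are classical~\cite{FR}. Replacing universal branching by coin flips in such constructions leaves only an exponentially small gap. The checkers of \S\ref{sec:shift}--\ref{sec:sol} provide a constant one.

The closest work is that of Ivanov and de Rougemont~\cite{IdR}. They prove that additive interactive proofs with Boolean messages capture parallel polynomial time, and that real messages give strictly more. They also show that, with a real machine constant, every Boolean language has such a proof. The idea of accessing exponentially many bits of one real through interaction is therefore theirs. Together with~\cite{BFL} it points towards NEXP-hardness in the discrete case, although we have not seen this stated. The present paper adds the constant number of variables, the classification under continuous sampling, the certificate bounds and Thm.~\ref{thm:ip}.

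For verifiers that can multiply, Baartse and Meer~\cite{BM} prove $\mathrm{PAR}_\R\subseteq\mathrm{IP}_\R\subseteq\mathrm{MA}\exists\R$ and ask for an exact characterization. Thm.~\ref{thm:ip} answers the additive version of that question only.

\section{Conclusions and Future Work}\label{sec:concl}

We determined the complexity of approximating step-bounded reachability in affine probabilistic programs with real choices. A chosen real acts as an exponentially long witness, and a uniform sample acts as an exponentially long random string. Prop.~\ref{prop:upper} shows that this accounts for all of their power. The same mechanism forces martingale-based certificates of doubly exponential degree for small programs.

The exact complexity for polynomial programs remains open, since our upper bound relies on linear programming. It would also be useful to know the least number of variables for which hardness holds, and which syntactic restrictions on real choices bring the problem back into PSPACE.

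\begin{thebibliography}{99}
\bibitem{AGIR} Abate, A., Giacobbe, M., Ichtchenko, S., Roy, D.: Complete $\omega$-regular supermartingale certificates. arXiv:2605.21134 (2026)
\bibitem{BM} Baartse, M., Meer, K.: Interactive proofs and a Shamir-like result for real number computations. Comput. Complex. 28, 437--469 (2019)
\bibitem{BFL} Babai, L., Fortnow, L., Lund, C.: Non-deterministic exponential time has two-prover interactive protocols. Comput. Complex. 1, 3--40 (1991)
\bibitem{BaM} Babai, L., Moran, S.: Arthur--Merlin games: a randomized proof system, and a hierarchy of complexity classes. J. Comput. Syst. Sci. 36, 254--276 (1988)
\bibitem{BS} Bertsekas, D.P., Shreve, S.E.: Stochastic Optimal Control: The Discrete-Time Case. Academic Press (1978)
\bibitem{BHRRS} Block, A.R., Holmgren, J., Rosen, A., Rothblum, R.D., Soni, P.: Time- and space-efficient arguments from groups of unknown order. In: CRYPTO (2021)
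\bibitem{BFT} Buhrman, H., Fortnow, L., Thierauf, T.: Nonrelativizing separations. In: CCC (1998)
\bibitem{BFS} B\"unz, B., Fisch, B., Szepieniec, A.: Transparent SNARKs from DARK compilers. In: EUROCRYPT (2020)
\bibitem{CS} Chakarov, A., Sankaranarayanan, S.: Probabilistic program analysis with martingales. In: CAV (2013)
\bibitem{CFNH} Chatterjee, K., Fu, H., Novotn\'y, P., Hasheminezhad, R.: Algorithmic analysis of qualitative and quantitative termination problems for affine probabilistic programs. In: POPL (2016)
\bibitem{CNZ} Chatterjee, K., Novotn\'y, P., \v{Z}ikeli\'c, D.: Stochastic invariants for probabilistic termination. In: POPL (2017)
\bibitem{CDM} Chistikov, D., Dimitrova, R., Majumdar, R.: Approximate counting in SMT and value estimation for probabilistic programs. Acta Inform. 54, 729--764 (2017)
\bibitem{FR} Fischer, M.J., Rabin, M.O.: Super-exponential complexity of Presburger arithmetic. In: Complexity of Computation, SIAM--AMS Proc. 7, 27--41 (1974)
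\bibitem{IdR} Ivanov, S., de Rougemont, M.: Interactive protocols over the reals. Comput. Complex. 8, 330--345 (1999)
\bibitem{KK} Kaminski, B.L., Katoen, J.-P.: On the hardness of almost-sure termination. In: MFCS (2015)
\bibitem{KMN} Kearns, M., Mansour, Y., Ng, A.Y.: A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Mach. Learn. 49, 193--208 (2002)
\bibitem{LFKN} Lund, C., Fortnow, L., Karloff, H., Nisan, N.: Algebraic methods for interactive proof systems. J. ACM 39, 859--868 (1992)
\bibitem{MS} Majumdar, R., Sathiyanarayana, V.R.: Sound and complete proof rules for probabilistic termination. Proc. ACM Program. Lang. 9(POPL), 1871--1902 (2025)
\bibitem{Pap} Papadimitriou, C.H.: Games against nature. J. Comput. Syst. Sci. 31, 288--301 (1985)
\bibitem{Pie} Pietrzak, K.: Simple verifiable delay functions. In: ITCS (2019)
\bibitem{Sch} Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
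\bibitem{Shamir} Shamir, A.: IP = PSPACE. J. ACM 39, 869--877 (1992)
\bibitem{TOUH} Takisaka, T., Oyabu, Y., Urabe, N., Hasuo, I.: Ranking and repulsing supermartingales for reachability in probabilistic programs. In: ATVA (2018). Extended version: arXiv:1805.10749
\bibitem{Xue} Xue, B.: Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973 (2026)
\end{thebibliography}

\appendix
\section{Proofs Omitted from \S\ref{sec:upper} and \S\ref{sec:ip}}\label{app}

\noindent\emph{Proof of Lem.~\ref{lem:simple}.}
(1) Guards and the target are unions of $B$-cells. So branchings and the test for $C$ preserve $B$-simplicity.

Substitute an affine assignment into a $B$-form and clear the denominator. The result is a $2BK$-form. Substituting $x_j:=i/G$ similarly gives a $2BG$-form. This handles deterministic assignments and draws from $S$.

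Consider $x_j:=\ndet\,D$. On the line through $x$ in direction $j$, each $B$-form is either constant or has one root. The signs of the constant ones are determined by the $B$-cell of $x$. The order of two roots is determined by the sign at $x$ of a $2B^2$-form, obtained by cross-multiplying.

Hence, if $x$ and $x'$ lie in the same $2B^2$-cell, their lines meet the same $B$-cells. Each $B$-cell determines both the value of $f$ and whether $x_j\in D$. The two suprema therefore agree, and $2B^2\le2BG$.

(2) The two operators differ only at sampling instructions. On a line in direction $j$, the function $f$ is constant between consecutive roots, of which there are at most $h(B)$. So it is constant on all but at most $h(B)$ of the intervals $[\frac iG,\frac{i+1}G)$. Each remaining interval contributes an error of at most $1/G$. \qed

\medskip
\noindent\emph{Proof of Lem.~\ref{lem:cone}.}
For the ``if'' direction, lift $g_0$ to $P$ and the other $g_i$ to $P'$. The same combination of the lifts satisfies all weak inequalities. It satisfies the strict ones because $\lambda_0>0$.

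Conversely, let $p=(y,z)\in P$. The cone $P'$ is generated by integer vectors of bit size $\poly(s)$~\cite[\S10.2]{Sch}. By Carath\'eodory's theorem, $p=\sum_{g\in F}\mu_gg$ for a set $F$ of at most $n+k$ such generators, with all $\mu_g>0$. The set $F$ is nonempty since $y\ne0$.

Each strict inequality is satisfied weakly by every $g\in F$. It is satisfied strictly by at least one of them, because $p$ satisfies it. Thus $p_0=\sum_{g\in F}g$ lies in $P$.

Put $g_0=\pi p_0$ and $\lambda_0=\min_g\mu_g$. Then $y-\lambda_0g_0$ is a nonnegative combination of the vectors $\pi g\in\R^n$ for $g\in F$. By Carath\'eodory's theorem again, at most $n$ of them are needed. Take these, padded with zero vectors, as $g_1,\dots,g_n$. \qed

\end{document}
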